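\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\TM}{T_{MAX}^{(m)}}
\newcommand{\TS}{T_{SUM}^{(m)}}
\allowdisplaybreaks

\title{A Short Proof of Asymptotic Independence\\ for the Inverse Norm Weighted Maxsum Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yan, Zhao and Feng showed that the max-type and sum-type statistics built from weighted spatial signs are asymptotically independent under the null hypothesis. We give a short, self-contained proof. For each fixed $t<1$, the max-type statistic is asymptotically independent of the first $tn$ observations. When $t$ is close to one, these observations almost determine the sum-type statistic. Independence follows, and no joint approximation of the two statistics is needed. The estimated location and scales, including the leave-two-out scales, are handled by one contraction estimate. The argument also proves that the estimators exist, and it requires fewer conditions than the original theorem.
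\end{abstract}

\section{Introduction}

Tests for a high-dimensional location parameter are of two main kinds. Sum-type tests detect many small signals, and max-type tests detect a few large ones. For heavy-tailed data, both can be built from spatial signs. \citet{FS} gave a scalar-invariant sum-type sign test, and \citet{FLM} improved its power by weighting each sign by the inverse norm of the observation. Max-type tests based on the spatial median were developed by \citet{CPZ} and \citet{LFZW}. A weighted max-type statistic was then introduced by \citet{YZF}, abbreviated YZF below. Their main result, Theorem~7, states that it is asymptotically independent of the weighted sum-type statistic under the null hypothesis. This justifies merging the two $p$-values by the Cauchy rule of \citet{LX}.

Asymptotic independence of sums and maxima has a long history; see \citet{Hsing}. The usual high-dimensional proof expands the maximum by inclusion--exclusion and, for each finite set of extreme coordinates, removes their contribution from the sum. \citet{FJLL} did this for Gaussian vectors, under bounds on the extreme eigenvalues and on the row sums of squared correlations. \citet{Shi} recently distilled the method into a general criterion. For spatial signs, YZF follow \citet{LFZW}. They linearize the estimators, smooth the maximum, compare the pair of statistics with its Gaussian version, and then invoke the Gaussian theorem. \citet{SZ} give a general joint Gaussian approximation for U-statistics and maxima, which does not by itself yield independence.

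In this paper we separate the statistics by splitting the observations instead of the coordinates. Keep the first $tn$ observations and redraw the rest. The old and new normalized sums form a vector of length $2p$ that satisfies the same weak-correlation condition as before. The usual calculation of the Gumbel limit therefore shows that the two maxima are asymptotically independent. This says precisely that the maximum is asymptotically independent of the observations we kept. A degenerate U-statistic of order two, on the other hand, has a fraction $t^2$ of its variance in those observations. Letting $t\uparrow1$ proves the theorem. Inclusion--exclusion, Gaussian regression and the joint Gaussian comparison all disappear.

The estimators also admit a short treatment. One derivative bound shows that the estimating equations define a contraction. It gives existence, consistency and the Bahadur representation. It also shows that reversing the sign of one observation changes a scale estimate by $o(1/n)$, and a one-line identity then disposes of the leave-two-out scales. Apart from textbook inequalities, we import three standard results, stated as Lemmas~\ref{cck}--\ref{hall}. Each concerns only a maximum or only a sum.

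The principle that a noise-sensitive event is nearly independent of a noise-stable one comes from \citet{BKS}, and the sensitivity of Gaussian maxima to small perturbations is a theme of \citet{Cha}. The identity used for the leave-two-out scales is a calculation in the style of \citet{ES}. Our contribution is to turn these ideas into a complete proof of the maxsum theorem.

Section~2 treats the estimators and the max-type statistic. Section~3 treats the sum-type statistic and states the main theorem. Section~4 concludes, and the Appendix contains all proofs.

\medskip
{\it Notations}: We write $\|x\|$ and $\|x\|_\infty$ for the Euclidean and maximum norms, $\|M\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^d}$ for the $L^d$ norm of a random variable. The spatial sign is $U(x)=x/\|x\|$, with $U(0)=0$. The letters $c,C$ denote positive constants that do not depend on $n$ or $p$. All limits are taken as $\min(n,p)\to\infty$.

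\section{Max-type test}

We observe i.i.d.\ vectors
\begin{equation}\label{model}
X_i=\theta+v_i\Gamma W_i\in\mathbb{R}^p,\qquad i=1,\dots,n,
\end{equation}
where $v_i\ge0$ and $\Gamma$ is a $p\times p$ matrix. The null hypothesis is $H_0:\theta=0$. Let $\bD$ be the diagonal part of $\Gamma\Gamma^\top$, and put
\[
\bR=\bD^{-1/2}\Gamma\Gamma^\top\bD^{-1/2}=(\sigma_{kl}),\quad
R_i=\|\bD^{-1/2}(X_i-\theta)\|,\quad U_i=U(\bD^{-1/2}(X_i-\theta)),\quad \zeta_k=\E R_i^k .
\]
The weight function is $w(x)=x^m$ for a fixed real $m$. The inverse norm test has $m=-1$.

\subsection{Bahadur representation}

For a sample of size $N$ and an exponent $s$, consider the equations of \citet{HR} type
\begin{equation}\label{ee}
\sum_i\|e_i\|^sU(e_i)=0,\qquad \frac pN\diag\Big\{\sum_iU(e_i)U(e_i)^\top\Big\}=\bI_p,\qquad e_i=\check\bD^{-1/2}(X_i-\check\theta),
\end{equation}
in a vector $\check\theta$ and a positive diagonal matrix $\check\bD$. They determine $\check\bD$ only up to a scalar. We fix that scalar by requiring $\mathcal N(\check\bD)=\mathcal N(\bD)$, where $\mathcal N$ is any positive function of the diagonal entries that is nondecreasing and homogeneous of degree one. The usual identification $\tr\check\bD=\tr\bD=p$ is an example.

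Call a solution \emph{local} if, when it is rescaled so that $\tr(\bD\check\bD^{-1})=p$, all entries of $\bD^{-1/2}(\check\theta-\theta)$ and $\bD\check\bD^{-1}-\bI_p$ are at most $n^{-1/3}$ in absolute value. Let $(\hat\theta,\hat\bD)$ be the local solution for the full sample with $s=m$. Let $\widetilde\bD_{ij}$ be the matrix in the local solution with $s=0$ for the sample without $X_i$ and $X_j$. If there is not exactly one local solution, these may be defined arbitrarily.

\begin{assumption}\label{A1}
The coordinates of $W_i$ are i.i.d.\ and symmetric, with variance one and $\E\exp(|W_{i1}|/C)\le2$. The variable $v_i$ is independent of $U(W_i)$, and $(v_i,W_i)$ has the same law as $(v_i,-W_i)$.
\end{assumption}

\begin{assumption}\label{A2}
The moments $\mu_k=\E(R_i/\sqrt p)^k$ satisfy $\mu_{-1}\ge c$ and $\mu_{-4}+\mu_{4m}\le C$.
\end{assumption}

\begin{assumption}\label{A3}
$\tr(\bR^2)-p=o(p^2/n)$, and $\log p=o(n^\epsilon)$ for every $\epsilon>0$.
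\end{assumption}

\begin{remark}\label{sym}
The joint symmetry in Assumption~\ref{A1} is automatic when $v_i$ is independent of $W_i$, and when $W_i$ is Gaussian and $v_i$ is a function of $\|W_i\|$ and independent noise. YZF leave it implicit when they take $\theta$ to be the population spatial median. It cannot simply be omitted. Let $\theta=0$, $\Gamma=\bI_p$ and $W\sim N(0,\bI_p)$, and put $v=2+\sgn(W_1)\sgn(\|W\|-a)$, where $a$ is the median of $\|W\|$. Then $v$ is independent of $U(W)$, but
$\E(vW_1)=\E|U(W)_1|\,\E\big|\|W\|-a\big|\asymp p^{-1/2}$.
For $m=1$ the estimator $\hat\theta$ is the sample mean. With $n=p^2$, the quantity $n\hat\theta_1^2$ is then of order $p$, whereas the Gumbel limit requires order at most $\log p$.
\end{remark}

\begin{theorem}\label{T1}
Under Assumptions~\ref{A1}--\ref{A3}, with probability tending to one, each of the $1+\binom n2$ systems above has exactly one local solution. Moreover,
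\[
\Big\|n^{1/2}\hat\bD^{-1/2}(\hat\theta-\theta)-n^{-1/2}\zeta_{m-1}^{-1}\sum_{i=1}^nR_i^mU_i\Big\|_\infty
=O_p\big\{(n^{-1/4}+p^{-1/4})\log^{1/2}p\big\}.
\]
\end{theorem}

\subsection{Weighted max-type statistic}

With $\hat\zeta_k=n^{-1}\sum_i\|\hat\bD^{-1/2}(X_i-\hat\theta)\|^k$, the statistic of YZF is
\[
\TM=np\,(1-n^{-1/2})\,\hat\zeta_{m-1}^2\hat\zeta_{2m}^{-1}\,\|\hat\bD^{-1/2}\hat\theta\|_\infty^2-2\log p+\log\log p .
\]
It does not depend on the scalar normalization of $\hat\bD$. Put $F(y)=\exp(-\pi^{-1/2}e^{-y/2})$.

\begin{assumption}\label{A4}
There are $\varrho<1$, $\delta_p=o(1/\log p)$ and $\kappa_p\to0$ such that $|\sigma_{kl}|\le\varrho$ for $k\ne l$, and the set
$C_p=\big\{k:\#\{l:|\sigma_{kl}|\ge\delta_p\}\ge p^{\kappa_p}\big\}$
has $o(p)$ elements.
\end{assumption}

The next theorem is the key step. The Gumbel limit survives conditioning on any fixed proportion of the sample.

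\begin{theorem}\label{T2}
Under Assumptions~\ref{A1}--\ref{A4} and $H_0$, for every fixed $t\in[0,1)$ and $y\in\mathbb R$,
\[
\sup_B\big|\P(\{\TM\le y\}\cap B)-F(y)\P(B)\big|\to0,
\]
where $B$ ranges over all events determined by $X_1,\dots,X_{\lfloor tn\rfloor}$.
\end{theorem}

\section{Weighted maxsum test}

\subsection{Sum-type statistic}

The statistic of \citet{FLM} and its asymptotic variance are
\begin{gather*}
\TS=\frac2{n(n-1)}\sum_{i<j}\|\widetilde\bD_{ij}^{-1/2}X_i\|^m\|\widetilde\bD_{ij}^{-1/2}X_j\|^m\,U(\widetilde\bD_{ij}^{-1/2}X_i)^\top U(\widetilde\bD_{ij}^{-1/2}X_j),\\
\sigma_n^2=2n^{-2}p^{-2}\zeta_{2m}^2\tr(\bR^2).
\end{gather*}

\begin{assumption}\label{A5}
$\tr(\bR^4)=o\{\tr^2(\bR^2)\}$.
\end{assumption}

Unlike the maximum, this statistic is almost determined by a large proportion of the sample.

\begin{theorem}\label{T3}
Under Assumptions~\ref{A1}--\ref{A3}, \ref{A5} and $H_0$, $\TS/\sigma_n\to N(0,1)$ in distribution. For every $t\in(0,1)$ there is a function $Q_{n,t}$ of $X_1,\dots,X_{\lfloor tn\rfloor}$ such that, for all $\epsilon>0$,
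\[
\limsup\P\big(|\TS/\sigma_n-Q_{n,t}|>\epsilon\big)\le(1-t^2)/\epsilon^2 .
\]
\end{theorem}

\subsection{Asymptotic independence}

Theorems~\ref{T2} and~\ref{T3} together give the main result.

\begin{theorem}\label{T4}
Under Assumptions~\ref{A1}--\ref{A5} and $H_0$, for all $x,y\in\mathbb R$,
\[
\P\big(\TS/\sigma_n\le x,\ \TM\le y\big)\to\Phi(x)F(y),
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}

\begin{remark}
Theorem~\ref{T4} contains Theorem~7 of YZF, with the model understood as in Remark~\ref{sym}. The hypotheses compare as follows.
\begin{itemize}
\item[(a)] YZF assume that the estimating equations have a unique solution, and their definition of $\widetilde\bD_{ij}$ presupposes the same for the subsamples. Uniqueness can only be meant up to a scalar. By Theorem~\ref{T1}, their estimators then equal ours with probability tending to one. We do not need global uniqueness.
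\item[(b)] Assumption~\ref{A1} is their model with their Assumption~2. Assumption~\ref{A2} keeps three of the bounds $\zeta_k\asymp p^{k/2}$ expressed by their Assumption~4. The first half of Assumption~\ref{A3}, Assumption~\ref{A4} and Assumption~\ref{A5} are their Assumptions 6(i), 7 and 9(i).
\item[(c)] Their Assumption~5 bounds the absolute row sums of $\bR$ by $a_0(p)$. The rate is specified as $a_0(p)\asymp p^{1-\delta}$, $\delta>0$, in their Theorems~1--3, on which their Theorem~7 rests. With their Assumption~6(ii), this gives $p^2/n^2\le C\tr(\bR^2)\le Cp^{2-\delta}$. Hence $\log p=O(\log n)$, which implies the second half of Assumption~\ref{A3}. We make no other use of these two conditions.
\item[(d)] We do not use the restriction $m\le1$, their upper bound on $\log n$, their Assumption~10, or the spectral conditions in their Assumption~11.
\end{itemize}
\end{remark}

\section{Conclusion}

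The weighted max-type statistic is asymptotically independent of any fixed proportion $t<1$ of the sample, while the weighted sum-type statistic is stable when a small proportion is removed. These two marginal facts give the joint null limit. In particular, the Cauchy combination of $1-F(\TM)$ and $1-\Phi(\TS/\sigma_n)$ has asymptotically exact level. The same argument applies to any other statistic with a continuous limit law and the stability property in Theorem~\ref{T3}. We have not treated the results of YZF under alternatives.

\section{Appendix}

The estimators are equivariant under translations and coordinatewise scalings, so we take $\theta=0$ and $\bD=\bI_p$. The transformed $\mathcal N$ is still nondecreasing and homogeneous. We drop the index $i$ for a generic observation and write
\[
r=\|X\|/\sqrt p,\qquad Z=X/r,\qquad Y=\mu_{2m}^{-1/2}r^mZ,\qquad g=\max(1,r^m,r^{-1}),
\]
\[
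\tau^2=\tr(\bR^2),\qquad \ell=\log p,\qquad L=\log(np),\qquad \mathcal J=\{0,-1,m,m-1,2m\}.
\]
Thus $\|Z\|^2=p$, and $r^\nu\le g^2$ for $\nu\in\mathcal J$. The symbol $\tO(x)$ denotes a quantity whose entries are at most $CL^Cx$ in absolute value, with $C$ nonrandom. By Assumption~\ref{A3}, every power of $L$ is $o(n^\epsilon)$. Inequalities are asserted for large $n$ and $p$.

\subsection{The lemmas to be used}

The first three lemmas are quoted from the literature.

\begin{lemma}[\citealp{CCK}, Proposition 2.1, for bounded vectors]\label{cck}
Let $V_1,\dots,V_n$ be independent centered vectors in $\mathbb R^d$, $d\ge3$, with $1/2\le\E V_{ik}^2\le2$ and $|V_{ik}|\le K$, where $K\ge1$. Let $G$ be centered Gaussian with the same covariance as $n^{-1/2}\sum_iV_i$. For every rectangle $A$,
\[
\Big|\P\Big(n^{-1/2}\sum_iV_i\in A\Big)-\P(G\in A)\Big|\le C\{K^2\log^7(nd)/n\}^{1/6}.
\]
\end{lemma}

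\begin{lemma}[Two-sided normal comparison; \citealp{LLR}, Section 11.1]\label{berman}
Let $G$ be centered Gaussian with unit variances and correlations $|c_{kl}|\le\varrho'<1$ for $k\neq l$. If $u_k\ge u_0>0$ for all $k$, then
\[
\Big|\P(|G_k|\le u_k\text{ for all }k)-\prod_k\P(|G_k|\le u_k)\Big|\le C_{\varrho'}\sum_{k<l}|c_{kl}|\exp\Big(-\frac{u_0^2}{1+|c_{kl}|}\Big).
\]
\end{lemma}

\begin{lemma}[\citealp{Hall}, Theorem 1, for the inner-product kernel]\label{hall}
For each $n$, let $Y_1,\dots,Y_n$ be i.i.d.\ centered vectors with covariance $\Lambda$. If $\tr(\Lambda^4)+n^{-1}\E(Y_1^\top Y_2)^4=o\{\tr^2(\Lambda^2)\}$, then $\{n^2\tr(\Lambda^2)/2\}^{-1/2}\sum_{i<j}Y_i^\top Y_j\to N(0,1)$ in distribution.
\end{lemma}

The next lemma collects everything we need about the model.

\begin{lemma}\label{mom}
Under Assumptions~\ref{A1}--\ref{A3} there is an event $\mathcal K$, determined by $(v,W)$ and invariant under $W\mapsto-W$, with $\P(\mathcal K^c)=o(1/n)$, such that the following hold under the conditional law given $\mathcal K$. The constants $\mu_\nu$ keep their original values.
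\begin{itemize}
\item[(i)] $g\le n^{1/4}L$, $\|Z\|_\infty\le L^2$ and $\E g^4\le C$. Also $\E Z_k^2=1+O(n^{-1/2})$ uniformly in $k$, and $\E r^\nu=\mu_\nu+O(n^{-1/2})$ with $\mu_\nu\asymp1$ for $\nu\in\mathcal J$.
\item[(ii)] For fixed $d\ge2$, all $b\in\mathbb R^p$ and independent copies $Z_1,Z_2$,
\[
\|b^\top Z\|_{L^d}\le C_d(b^\top\bR b)^{1/2},\qquad \Big\|\sum_kb_kZ_{1k}Z_{2k}\Big\|_{L^d}\le C_d\,\tau\|b\|_\infty .
\]
If $\sum_kb_k=0$, then $\|\sum_kb_kZ_k^2\|_{L^2}\le C\tau\|b\|_\infty$.
\item[(iii)] $\Lambda=\E YY^\top$ satisfies $\max_{k,l}|\Lambda_{kl}-\sigma_{kl}|=O(\ell^{-2})$ and $\tr(\Lambda^2)/\tau^2\to1$.
\end{itemize}
\end{lemma}

Conditioning every observation on $\mathcal K$ changes the law of the sample by $o(1)$ in total variation, so it does not affect any of the four theorems. It leaves the observations i.i.d.\ and symmetric. \emph{Except in the proof of Lemma~\ref{mom}, we work under this conditional law from now on.}

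We now write \eqref{ee} as a fixed-point equation. Put $\check\theta=\vartheta$ and $\check\bD^{-1}=\diag(1+b)$. For $z=(\vartheta,b)$ let $|z|=\max(\|\vartheta\|_\infty,\|b\|_\infty)$, and define
\[
\mathcal B=\Big\{z:|z|\le n^{-1/3},\ \sum_kb_k=0\Big\},\qquad r_z^2=\frac1p\sum_k(1+b_k)(X_k-\vartheta_k)^2,\qquad Z_z=\frac{X-\vartheta}{r_z}.
\]
The triangle inequality gives $|r_z-r|\le C|z|(r+1)$. Hence, uniformly on $\mathcal B$,
\begin{equation}\label{pert}
|r_z/r-1|+\|Z_z-Z\|_\infty=\tO(n^{-1/3}g)=\tO(n^{-1/12}).
\end{equation}
Let $\E_N$ denote the average over a sample of size $N\in\{n-2,n\}$, and let products of vectors be coordinatewise. For $s\in\{0,m\}$ define $\Psi=(\Psi_1,\Psi_2)$ by
\[
\Psi_1(z)=\vartheta+\mu_{s-1}^{-1}\E_N[r_z^sZ_z],\qquad \Psi_2(z)=b+1-\E_N[(1+b)Z_z^2].
\]
The fixed points of $\Psi$ in $\mathcal B$ are exactly the local solutions. The coordinates of $\Psi_2(z)$ sum to zero, because $\sum_k(1+b_k)Z_{z,k}^2=p$.

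\begin{lemma}\label{contr}
Under Assumptions~\ref{A1}--\ref{A3} there is a permutation-invariant set of \emph{good} samples, of probability at least $1-e^{-cL^2}$, on which the following hold with $\gamma=C(n^{-1/4}+p^{-1/4})$ and a nonrandom $\eta=\tO(n^{-1/3})$.
\begin{itemize}
\item[(i)] $\E_Nr_z^\nu=\mu_\nu+\tO(n^{-1/3})$ for $z\in\mathcal B$ and $\nu\in\mathcal J$.
\item[(ii)] For $z,z'\in\mathcal B$,
\begin{align*}
\|\Psi_1(z)-\Psi_1(z')\|_\infty&\le\gamma\|\vartheta-\vartheta'\|_\infty+\eta\|b-b'\|_\infty,\\
\|\Psi_2(z)-\Psi_2(z')\|_\infty&\le\gamma\|b-b'\|_\infty+\eta\|\vartheta-\vartheta'\|_\infty .
\end{align*}
\item[(iii)] $\Psi$ has exactly one fixed point $\hat z=(\hat\vartheta,\hat b)$ in $\mathcal B$, and $|\hat z|=\tO(n^{-1/2})$.
\end{itemize}
\end{lemma}

Finally, monotonicity and homogeneity make $\log\mathcal N$ a $1$-Lipschitz function of the logarithms of the entries, in the maximum norm. So the diagonal $a(b)$ of $\check\bD^{-1}$, after normalization by $\mathcal N$, satisfies
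\begin{equation}\label{scale}
a(0)=1,\qquad\|a(b)-a(b')\|_\infty\le C\|b-b'\|_\infty\quad\text{on }\mathcal B .
\end{equation}

\subsection{Proof of main lemmas}

\subsubsection{Proof of Lemma \ref{mom}}

\begin{proof}
In this proof, probabilities and norms are unconditional. Assumption~\ref{A2} implies $X\ne0$ almost surely. Put $V=\sqrt p\,U(W)$, $\xi=\Gamma V$ and $q=\|\xi\|^2/p$. Then
\[
Z=\xi/\sqrt q,\qquad r=v\sqrt q\,\|W\|/\sqrt p .
\]
The coordinates of $V$ are exchangeable, their signs are independent and symmetric given their absolute values, and $\|V\|^2=p$. Thus $\E VV^\top=\bI_p$ and $\E\xi\xi^\top=\bR$.

Chernoff's bound gives $\P(\|W\|^2<p/4)\le e^{-cp}$. Hence $\|V_k\|_{L^d}\le2\|W_k\|_{L^d}+\sqrt p\,e^{-cp/d}\le Cd$ for all $d\ge2$. The inequalities of Khintchine and Minkowski now give
\begin{equation}\label{lin}
\|b^\top V\|_{L^d}\le Cd^{3/2}\|b\|,\qquad \|V_1^\top MV_2\|_{L^d}\le Cd^3\|M\|_F ,
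\end{equation}
where $V_1,V_2$ are independent copies and the second bound uses the first twice. For symmetric $M$ we also have
\begin{equation}\label{quad}
\|V^\top MV-\tr M\|_{L^2}\le C\|M\|_F .
\end{equation}
Indeed, the terms $V_kV_l$, $k<l$, are orthogonal and bounded in $L^2$. For the diagonal terms, $\sum_kV_k^2=p$ forces $\operatorname{Cov}(V_k^2,V_l^2)=-\operatorname{Var}(V_1^2)/(p-1)$ when $k\neq l$. So their total variance is at most $2\operatorname{Var}(V_1^2)\sum_kM_{kk}^2$. Taking $M=\Gamma^\top\Gamma-\bI_p$ in \eqref{quad} gives
\begin{equation}\label{q}
\E(q-1)^2\le C(\tau^2-p)/p^2=o(1/n).
\end{equation}

Define $\mathcal K=\{q\ge1/2,\ \|\xi\|_\infty\le L^2/2,\ g\le n^{1/4}L\}$. Each of the three conditions fails with probability $o(1/n)$. This is Markov's inequality, applied respectively with \eqref{q}, with \eqref{lin} for $d=L$ and a union bound over the coordinates, and with $\E g^4\le C$. For any random variable $f$ we therefore have
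\[
\E(|f|\mid\mathcal K)\le2\E|f|,\qquad |\E(f\mid\mathcal K)-\E f|\le Cn^{-1/2}\|f\|_{L^2}.
\]

(i) Use these two bounds, \eqref{q}, and $|Z_k^2-\xi_k^2|\le2\xi_k^2|q-1|$ on $\mathcal K$. For the lower bound on $\mu_\nu$, Assumption~\ref{A2} and the Paley--Zygmund and Markov inequalities give $\P(c\le r\le C)\ge c$.

(ii) On $\mathcal K$, the vector $Z$ is $\xi$ times a scalar at most $\sqrt2$. Apply \eqref{lin} to $\Gamma^\top b$. Then apply \eqref{lin} and \eqref{quad} to $M=\Gamma^\top\diag(b)\Gamma$, for which $\tr M=\sum_kb_k$ and $\|M\|_F^2=\sum_{k,l}b_kb_l\sigma_{kl}^2\le\tau^2\|b\|_\infty^2$.

(iii) We compare the weight $\omega=r^mq^{-1/2}1_{\mathcal K}$ with $\omega_0=\min(v^m,\ell^6)$, which is independent of $\xi$. Let $\mathcal A$ be the part of $\mathcal K$ on which
\[
r^m\le\ell^6/2,\qquad|q-1|\le\ell^{-2},\qquad\big|\|W\|^2/p-1\big|\le\ell^{-2}.
\]
Markov's inequality gives $\P(\mathcal A^c)\le C(\ell^{-24}+\ell^4/n+\ell^4/p)=O(\ell^{-24})$. On $\mathcal A$, both weights equal $r^m\{1+O(\ell^{-2})\}$. Off $\mathcal A$, both are at most $\sqrt2\,r^m+\ell^6$. By H\"older's inequality,
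\[
\|\omega-r^m\|_{L^3}+\|\omega_0-r^m\|_{L^3}\le C\{\ell^{-2}+\P(\mathcal A^c)^{1/12}+\ell^6\P(\mathcal A^c)^{1/3}\}=O(\ell^{-2}).
\]
Thus $\|\omega^2-\omega_0^2\|_{L^{3/2}}=O(\ell^{-2})$ and $\E\omega_0^2=\mu_{2m}+O(\ell^{-2})$. Now
\[
\Lambda_{kl}=\frac{\E[\omega^2\xi_k\xi_l]}{\mu_{2m}\P(\mathcal K)},\qquad
\tr(\Lambda^2)=\frac{\E[\omega^2\omega'^2(\xi^\top\xi')^2]}{\mu_{2m}^2\P(\mathcal K)^2},
\]
where primes denote an independent copy. By H\"older's inequality and \eqref{lin} with $d=6$, replacing $\omega$ by $\omega_0$ changes the numerators by $O(\ell^{-2})$ and $O(\ell^{-2}\tau^2)$. By independence, the new numerators are $\sigma_{kl}\E\omega_0^2$ and $\tau^2(\E\omega_0^2)^2$.
\end{proof}

\subsubsection{Proof of Lemma \ref{contr}}

\begin{proof}
Let $\mathcal H$ consist of the functions $f=r^\nu\times(\text{a monomial of degree at most 4 in }Z)$ with $\nu\in\mathcal J$. Write $f_z$ for the same expression in $r_z$ and $Z_z$. Call a sample good if
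\[
\E_Ng^3\le\E g^3+1\qquad\text{and}\qquad|\E_Nf-\E f|\le L^{12}n^{-1/2}\quad\text{for all }f\in\mathcal H .
\]
There are at most $5(p+1)^4$ such $f$, and each satisfies $|f|\le n^{1/2}L^{10}$ and $\E f^2\le CL^{16}$. Also $g^3\le n^{3/4}L^3$ and $\E g^6\le Cn^{1/2}L^2$. Bernstein's inequality and a union bound give the stated probability. By \eqref{pert}, $|f_z-f|=\tO(n^{-1/3}g^3)$. So on a good sample
\begin{equation}\label{unif}
\E_Nf_z=\E f+\tO(n^{-1/3})\qquad(f\in\mathcal H,\ z\in\mathcal B).
\end{equation}
This proves (i).

For (ii), differentiate in a direction $\dot z=(\dot\vartheta,\dot b)$ with $\sum_l\dot b_l=0$. The derivative of $\log r_z$ is
\[
\lambda=\frac1p\sum_l\Big\{\frac12\dot b_lZ_{z,l}^2-(1+b_l)\dot\vartheta_lZ_{z,l}/r_z\Big\},
\]
and that of $Z_z$ is $-\dot\vartheta/r_z-\lambda Z_z$. Hence
\begin{align*}
\dot\Psi_1&=\dot\vartheta\,(1-\mu_{s-1}^{-1}\E_Nr_z^{s-1})+(s-1)\mu_{s-1}^{-1}\E_N[\lambda r_z^sZ_z],\\
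\dot\Psi_2&=\dot b\,(1-\E_NZ_z^2)+2(1+b)\,\E_N[\dot\vartheta Z_z/r_z+\lambda Z_z^2].
\end{align*}
Every sample average that occurs here has the form $\E_Nf_z$ with $f\in\mathcal H$, and $\lambda$ is an average over $l$. By \eqref{unif}, we may therefore set $z=0$ and replace $\E_N$ by $\E$ at a cost of $\tO(n^{-1/3}|\dot z|)$ in each coordinate. The first term of each line is then $O(n^{-1/2}|\dot z|)$ by Lemma~\ref{mom}(i), and all terms odd in $Z$ vanish by symmetry. Up to $\tO(n^{-1/3}|\dot z|)$, the $k$th coordinates of $\dot\Psi_1$ and $\dot\Psi_2$ are thus
\[
\frac{1-s}{p\,\mu_{s-1}}\E[r^{s-1}Z_k\,Z^\top\dot\vartheta]\qquad\text{and}\qquad\frac1p\E\Big[Z_k^2\sum_l\dot b_lZ_l^2\Big].
\]
By H\"older's inequality, Lemma~\ref{mom}(ii) and $\lambda_{\max}(\bR)\le\tau$, these are bounded in absolute value by $C(\tau/p)^{1/2}\|\dot\vartheta\|_\infty$ and $C(\tau/p)\|\dot b\|_\infty$. Assumption~\ref{A3} gives $\tau/p\le n^{-1/2}+p^{-1/2}$. Integrating along a segment in the convex set $\mathcal B$ proves (ii).

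Finally, $\Psi(0)=(\mu_{s-1}^{-1}\E_N[r^sZ],\,1-\E_NZ^2)=\tO(n^{-1/2})$ on a good sample, and $\gamma+\eta\le1/2$. So $\Psi$ is a contraction of $\mathcal B$ into itself, and its fixed point satisfies $|\hat z|\le2|\Psi(0)|$.
\end{proof}

\subsection{Proof of main results}

Put $S=n^{-1/2}\sum_iY_i$. By Lemma~\ref{mom}, $\|Y\|_\infty=\tO(n^{1/4})$ and $\E Y_k^2=1+O(\ell^{-2})$. Bernstein's inequality therefore gives $\|S\|_\infty=O_p(\ell^{1/2})$.

\subsubsection{Proof of Theorem \ref{T1}}

\begin{proof}
The full sample and all leave-two-out samples are good with probability at least $1-n^2e^{-cL^2}\to1$. Lemma~\ref{contr}(iii) gives the first claim. For the full sample with $s=m$, Lemma~\ref{contr}(ii) gives
\[
\|\hat\theta-\Psi_1(0)\|_\infty\le\gamma\|\hat\theta\|_\infty+\eta\|\hat b\|_\infty,\qquad\text{so}\qquad
\|\hat\theta-\Psi_1(0)\|_\infty\le2\gamma\|\Psi_1(0)\|_\infty+\tO(n^{-5/6}).
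\]
Here $n^{1/2}\Psi_1(0)=n^{-1/2}\zeta_{m-1}^{-1}\sum_iR_i^mU_i=\mu_{2m}^{1/2}\mu_{m-1}^{-1}S$. By \eqref{scale}, $\hat\bD=\bI_p+\tO(n^{-1/2})$. The bound on $\|S\|_\infty$ completes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{T2}}

\begin{proof}
Lemma~\ref{contr}(i) and \eqref{scale} give $p\,\hat\zeta_{m-1}^2/\hat\zeta_{2m}=\mu_{m-1}^2/\mu_{2m}+\tO(n^{-1/3})$ on a good sample. By Theorem~\ref{T1},
\[
\TM=\|S\|_\infty^2-2\ell+\log\ell+O_p(\gamma\ell),\qquad\gamma\ell\to0 .
\]
Since $F$ is continuous, it suffices to prove the theorem with $\{\TM\le y\}$ replaced by $A=\{\|S\|_\infty\le u\}$, where $u^2=2\ell-\log\ell+y$.

Replace the observations with $i>tn$ by independent copies, and call the resulting sum and event $S'$ and $A'$. We claim that
\begin{equation}\label{double}
\P(A\cap A')\to F(y)^2\qquad\text{for every fixed }t\in[0,1).
\end{equation}
The pair $(S,S')$ is a normalized sum of $n$ independent vectors in $\mathbb R^{2p}$. Lemma~\ref{cck}, with $K=\tO(n^{1/4})$, allows us to replace it by a Gaussian vector with covariance
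\[
\begin{pmatrix}\Lambda&t_n\Lambda\\t_n\Lambda&\Lambda\end{pmatrix},\qquad t_n=\lfloor tn\rfloor/n\le t .
\]
Standardize its coordinates. By Lemma~\ref{mom}(iii), the thresholds become $u_k$ with $u_k^2=u^2+o(1)$ uniformly. By Mills' ratio, each is exceeded in absolute value with probability $\{\pi^{-1/2}e^{-y/2}+o(1)\}/p$. We may thus discard both copies of the $o(p)$ coordinates in $C_p$.

Among the remaining coordinates, all correlations are at most some $\varrho'<1$ in absolute value. This holds within a copy by Assumption~\ref{A4}, and across copies because $t<1$. Each coordinate has at most $2p^{\kappa_p}$ correlations larger in absolute value than $\delta'=\delta_p+C\ell^{-2}=o(1/\ell)$. Since $e^{-u^2}=O(\ell/p^2)$, the bound in Lemma~\ref{berman} is at most a constant times
\[
p^2\delta'\,(\ell/p^2)^{1/(1+\delta')}+p^{1+\kappa_p}(\ell/p^2)^{1/(1+\varrho')}=O(\delta'\ell)+o(1)\to0 .
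\]
The product of the $2p-o(p)$ marginal probabilities tends to $F(y)^2$. This proves \eqref{double}.

For $t=0$ the events $A,A'$ are independent, so \eqref{double} gives $\P(A)\to F(y)$. For general $t$, let $\mathcal F$ be generated by the first $\lfloor tn\rfloor$ observations. Given $\mathcal F$, the events $A,A'$ are independent and equally likely. Hence
\[
\E\{\P(A\mid\mathcal F)-F(y)\}^2=\P(A\cap A')-2F(y)\P(A)+F(y)^2\to0 .
\]
For every $B\in\mathcal F$ we have $|\P(A\cap B)-F(y)\P(B)|\le\E|\P(A\mid\mathcal F)-F(y)|$, and the theorem follows.
\end{proof}

\subsubsection{Proof of Theorem \ref{T3}}

\begin{proof}
For $a\in[1/2,2]^p$, put $\phi_a(Z)=(p^{-1}\sum_ka_kZ_k^2)^{(m-1)/2}$ and
\[
h_{ij}(a)=r_i^mr_j^m\,\phi_a(Z_i)\phi_a(Z_j)\sum_ka_kZ_{ik}Z_{jk}.
\]
Let $a_{ij}$ be the diagonal of $\widetilde\bD_{ij}^{-1}$ if the sample without $X_i,X_j$ is good, and let $a_{ij}=1$ otherwise. Then $a_{ij}$ does not involve $X_i$ or $X_j$, and $a_{ij}=1+\tO(n^{-1/2})$. With probability tending to one,
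\[
\frac{\TS}{\sigma_n}=Q_n+\frac{\sqrt2}{(n-1)\tau\mu_{2m}}\sum_{i<j}\Delta_{ij},\qquad
Q_n=\frac{\sqrt2}{(n-1)\tau}\sum_{i<j}Y_i^\top Y_j,\qquad \Delta_{ij}=h_{ij}(a_{ij})-h_{ij}(1).
\]

\emph{Step 1: the effect of one sign.} Let $\hat z$, $\Psi$ and $a_{12}$ be computed from $X_3,\dots,X_n$ with $s=0$. Use primes for the same objects after $X_3$ is replaced by $-X_3$. Only one summand changes. By \eqref{pert}, the value of $Z_z^2$ at either of $\pm X_3$ is $Z_3^2+\tO(n^{-1/12})$. So, on $\mathcal B$,
\[
\Psi_1-\Psi_1'=\tO(n^{-1}),\qquad\Psi_2-\Psi_2'=\tO(n^{-13/12}).
\]
Suppose both samples are good. The contraction property gives $|\hat z-\hat z'|=\tO(n^{-1})$. The second inequality of Lemma~\ref{contr}(ii) then gives
\[
\|\hat b-\hat b'\|_\infty\le\gamma\|\hat b-\hat b'\|_\infty+\eta\,\tO(n^{-1})+\tO(n^{-13/12}).
\]
Thus $\hat b-\hat b'=\tO(n^{-13/12})$. The two samples have the same law, so both are good except with probability $2e^{-cL^2}$. By \eqref{scale},
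\begin{equation}\label{flip}
\E\|a_{12}-a_{12}'\|_\infty^2=\tO(n^{-13/6})=o(n^{-2}).
\end{equation}

\emph{Step 2: the remainder.} Let $\nabla_if$ be half the difference between $f$ and its value after $X_i$ is replaced by $-X_i$. By symmetry, the $\nabla_i$ are commuting orthogonal projections in $L^2$. Since $\Delta_{ij}$ is odd in $X_i$ and in $X_j$, it is fixed by $\nabla_i$ and $\nabla_j$. For distinct pairs, choose $\alpha\in\{i,j\}\setminus\{k,l\}$ and $\beta\in\{k,l\}\setminus\{i,j\}$. Then
\[
\E[\Delta_{ij}\Delta_{kl}]=\E[\nabla_\alpha\Delta_{ij}\cdot\nabla_\beta\Delta_{kl}]=\E[\nabla_\beta\Delta_{ij}\cdot\nabla_\alpha\Delta_{kl}]\le\E(\nabla_3\Delta_{12})^2,
\]
where the last step uses Cauchy--Schwarz and exchangeability. Note that $2\nabla_3\Delta_{12}=h_{12}(a_{12})-h_{12}(a_{12}')$.

Because $\|Z\|^2=p$, the function $a\mapsto\phi_a(Z)$ is bounded and Lipschitz in the maximum norm, uniformly in $Z$. Cauchy--Schwarz, $\E g^4\le C$ and Lemma~\ref{mom}(ii) with $d=4$ therefore give, for nonrandom $a,a'\in[1/2,2]^p$,
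\[
\E\{h_{12}(a)-h_{12}(a')\}^2\le C\tau^2\|a-a'\|_\infty^2 .
\]
Apply this conditionally on $X_3,\dots,X_n$, and use \eqref{flip}. We obtain
\[
\E\Big(\sum_{i<j}\Delta_{ij}\Big)^2\le n^2\E\Delta_{12}^2+n^4\E(\nabla_3\Delta_{12})^2=o(n^2\tau^2).
\]
Hence $\TS/\sigma_n=Q_n+o_p(1)$.

\emph{Step 3: the leading term.} By Cauchy--Schwarz and Lemma~\ref{mom}(ii), $\lambda_{\max}(\Lambda)\le C\lambda_{\max}(\bR)$, and this is $o(\tau)$ by Assumption~\ref{A5}. Since $\tr(\Lambda^2)\sim\tau^2$, it follows that $\tr(\Lambda^4)=o(\tau^4)$. Next, $g\le n^{1/4}L$, H\"older's inequality and Lemma~\ref{mom}(ii) with $d=16$ give
\[
\E(Y_1^\top Y_2)^4\le Cn^{1/2}L^2\,\E[g_1^3g_2^3(Z_1^\top Z_2)^4]\le Cn^{1/2}L^2\tau^4=o(n\tau^4).
\]
Lemma~\ref{hall} shows that $Q_n\to N(0,1)$. Finally, let $Q_{n,t}$ be the part of $Q_n$ with $i<j\le tn$. The terms of $Q_n$ are orthogonal with equal variances, and $\E Q_n^2\to1$. So $\E(Q_n-Q_{n,t})^2\to1-t^2$, and Chebyshev's inequality finishes the proof.
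\end{proof}

\subsubsection{Proof of Theorem \ref{T4}}

\begin{proof}
Write $T=\TS/\sigma_n$, and apply Theorem~\ref{T2} to $B=\{Q_{n,t}\le x\}$. The events $B$ and $\{T\le x\}$ can differ only if $|T-x|\le\epsilon$ or $|T-Q_{n,t}|>\epsilon$. By Theorem~\ref{T3},
\[
\limsup\big|\P(T\le x,\ \TM\le y)-\P(T\le x)F(y)\big|\le2\epsilon+2(1-t^2)/\epsilon^2 .
\]
Let $t\uparrow1$ and then $\epsilon\downarrow0$. Since $\P(T\le x)\to\Phi(x)$, the theorem follows.
\end{proof}

\end{document}
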